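# Parallel Screening for Overlapping Group Lasso: A Sharp Threshold at $\sqrt k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening rules for group lasso are attractive because groups can be tested separately and in parallel. When groups overlap, the existing safe tests of this kind ignore every overlap that is not an inclusion, and it has been unclear how much of the resulting loss is necessary. In this paper, we determine the necessary loss. Suppose that each feature lies in at most $k$ groups, and measure a rule by the factor it loses against the ideal rule with the same correlation bounds. Our rule repeats a nonoverlapping test on reweighted copies of the features and takes a majority vote. It is safe for every design and group structure, and it loses at most $(1+\varepsilon)\sqrt k$ after polylogarithmically many parallel sweeps. Every factor below $\sqrt k$ is P-hard to achieve, already for the row and column groups of a matrix. We also find the trade-off between the loss of an independent test and the radius it inspects. Finally, when no single feature dominates a zero group, our rule is nearly optimal among message-passing rules on each individual instance.

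## 1 Introduction

We determine how well overlapping group lasso can be screened when groups are tested independently or in parallel. The optimization problem is

$$\min_{\beta}\ \tfrac12\|y-X\beta\|_2^2+\lambda\,\Omega(\beta),\qquad \Omega(\beta)=\sum_{g\in\mathcal G}\sqrt{n_g}\,\|\beta_g\|_2, \tag{1.1}$$

where $X\in\mathbb R^{N\times J}$ has columns $x_j$, the groups in $\mathcal G$ cover $\{1,\dots,J\}$, and $n_g=|g|$. Overlaps are arbitrary, except that each feature lies in at most $k$ groups, where $k\ge2$. The latent group lasso of Jacob et al. (2009) is a different estimator and is not treated here.

A screening rule is *safe* if every group it discards is zero in every solution. For lasso and group lasso, such rules include SAFE (El Ghaoui et al., 2012), dual polytope projection or DPP (Wang et al., 2013), and gap safe rules (Ndiaye et al., 2017). Nested groups are treated by Wang and Ye (2015).

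Much less is known for general overlaps. Yuan et al. (2011) remove zero groups one after another inside the proximal step. Lee and Xing (2014) give an independent test, OLS, which uses only the groups contained in the tested group. They also observe that the nonoverlapping test GDPP remains safe. Bai, Poon and Liang (2026) use all overlaps through a certificate built from the support of the solution, which they estimate in order to grow a working set. None of these works says how close independent or parallel tests can come to the ideal.

The difficulty is that only zero groups can help to keep a feature at zero. When one group becomes nonzero, its neighbors lose that help and may become nonzero in turn. Such a cascade can be arbitrarily long. Our key observation is that a cascade must be paid for in *squared* correlations: each nonzero group $g$ uses up $n_g$ units, and no unit is used twice. Ruling out a cascade is therefore a load-balancing problem.

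For example, put the features on a cycle, let the groups be all arcs of $k$ consecutive features, and suppose that all correlations are known to be at most $t$. The ideal rule discards everything for $t<k$, whereas OLS and GDPP need $t<1$. Load balancing works for $t<\sqrt k$.

Our results are the following, where $M=\sum_g n_g$.

1. We give a safe parallel rule that loses at most $(1+\varepsilon)\sqrt k$, using $O(\varepsilon^{-2}\log k\,\log(M/\varepsilon))$ sweeps of a nonoverlapping test (Theorems 1 and 2).
2. We show that the best independent test of radius $r$ has squared loss $1+(k-1)M^{(1+o(1))/(r+1)}$ when $k,r\le M^{o(1)}$ (Theorem 3).
3. We show that no loss below $\sqrt k$ is possible in NC unless $\mathrm{NC}=\mathrm P$, although every loss above $1$ is possible in sequential polynomial time (Theorem 4).
4. We show that load balancing is instance-optimal among message-passing rules, up to the contribution of a single feature (Theorem 5).
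5. We show that $\sqrt k$ times the noise level is also the threshold for $\lambda$ to guarantee a sparse estimator (Theorem 6).

**Notation.** We call $M$ the *size* and $k$ the *overlap* of $\mathcal G$. For a family $\mathcal S\subseteq\mathcal G$, we write $\bigcup\mathcal S$ for the set of its features and $n(\mathcal S)=\sum_{g\in\mathcal S}n_g$. A vector with superscript $g$ is supported on $g$. Inequalities between vectors are coordinatewise, and logarithms are natural. NC means polylogarithmic time on polynomially many processors.

## 2 Background: Safe Rules and the Ideal Rule

Let $\beta^*$ solve (1.1), let $\theta^*=(y-X\beta^*)/\lambda$ be the dual solution, and put $c=X^T\theta^*$. The optimality conditions are

$$c=\sum_{g}\zeta^g,\qquad \|\zeta^g\|_2\le\sqrt{n_g},\qquad \zeta^g=\sqrt{n_g}\,\frac{\beta^*_g}{\|\beta^*_g\|_2}\ \text{ if }\beta^*_g\ne0. \tag{2.1}$$

Screening starts from a region known to contain $\theta^*$, which gives bounds $|c|\le u$. DPP, for instance, supplies a ball with center $\theta_0$ and radius $\rho$, and hence

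$$u_j=|x_j^T\theta_0|+\rho\|x_j\|_2. \tag{2.2}$$

A *rule* maps $(\mathcal G,u)$ to a family of discarded groups. It is *safe* if these groups vanish in every solution of every problem (1.1) with $|c|\le u$.

To describe the best possible rule, define

$$\mathcal Z(u)=\{g:\operatorname{prox}_\Omega(u)_g=0\},\qquad \operatorname{prox}_\Omega(u)=\arg\min_z\ \tfrac12\|z-u\|_2^2+\Omega(z).$$

Call a family $\mathcal S$ *self-sufficient* for $u$ if there are vectors $\xi^h\ge0$, $h\in\mathcal S$, with

$$\|\xi^h\|_2\le\sqrt{n_h},\qquad \sum_{h\in\mathcal S}\xi^h_j\ge u_j\quad\text{for all }j\in\textstyle\bigcup\mathcal S. \tag{2.3}$$

The next lemma is a convenient form of known optimality conditions (Jenatton et al., 2011; Yuan et al., 2011).

**Lemma 1.** *Let $u\ge0$.*

*(a) $\mathcal Z(u)$ is the largest self-sufficient family for $u$. In particular, $u\le u'$ implies $\mathcal Z(u')\subseteq\mathcal Z(u)$.*

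*(b) A safe rule discards only groups in $\mathcal Z(u)$. For every $\alpha>1$, discarding $\mathcal Z(\alpha u)$ is safe.*

*(c) If $u_j>\sum_{h\ni j}\sqrt{n_h}$, then no group containing $j$ is in $\mathcal Z(u)$.*

*(d) Let $F\subseteq g$ satisfy $\sum_{j\in F}u_j^2>n_g$. If no other group meeting $F$ is in $\mathcal Z(u)$, then $g\notin\mathcal Z(u)$.*

*Proof.* See Appendix A.

We say that a rule has **loss $\alpha$** if it always discards all of $\mathcal Z(\alpha u)$. For $X=I$, the bound $u=|y|/\lambda$ is valid, and loss $\alpha$ means that the rule discards at $\lambda$ every group that is zero at $\lambda/\alpha$.

## 3 Overlapping Group Lasso Screening by Load Balancing

In §3.1 we derive a condition that every solution satisfies. In §3.2 we turn it into a rule, and in §3.3 we implement the rule by parallel nonoverlapping tests.

### 3.1 Screening Condition

For $j\in g$, put $f_{gj}=n_g(\beta_j^*)^2/\|\beta_g^*\|_2^2$ if $\beta^*_g\neq0$, and $f_{gj}=0$ otherwise. Let $f_j=\sum_{g\ni j}f_{gj}$.

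If $\beta_j^*\ne0$, then all groups containing $j$ are nonzero. By (2.1), the numbers $\zeta_j^g$ then have the same sign, and their squares are the $f_{gj}$. If $\beta_j^*=0$, then $f_j=0$. Therefore

$$\sum_{j\in g}f_{gj}=n_g\quad\text{for every nonzero group }g,\qquad f_j\le c_j^2\quad\text{for every }j. \tag{3.1}$$

Applied to a single group, (3.1) recovers the safety of GDPP. We apply it to many groups at once.

### 3.2 Screening Rule

Call a family $\mathcal S$ *$t$-light* for $u$ if there are numbers $a_{gj}\ge0$, for $j\in g\in\mathcal S$, with

$$\sum_{g\in\mathcal S:\,g\ni j}a_{gj}\ge u_j^2\quad(j\in\textstyle\bigcup\mathcal S),\qquad \displaystyle\sum_{j\in g}a_{gj}\le t\,n_g\quad(g\in\mathcal S).$$

The *load* $L_g(u)$ is the least $t$ such that $g$ belongs to a $t$-light family. This is the balanced load of Hajek (1990), with demands $u_j^2$ and capacities $n_g$. For graphs it is also called local density (Danisch et al., 2017; Christiansen et al., 2024). Related flow problems compute proximal operators of other structured norms (Mairal et al., 2011; Obozinski and Bach, 2012).

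**Theorem 1.** *If $|c|\le u$ and $L_g(u)<1$, then $\beta_g^*=0$. Moreover, $g\in\mathcal Z(\alpha u)$ implies $L_g(u)\le k/\alpha^2$. Hence the rule "discard $g$ if $L_g(u)<1$" is safe and has loss $\alpha$ for every $\alpha>\sqrt k$.*

*Proof.* Let $\mathcal S$ be $t$-light with $t<1$. Let $\mathcal H$ consist of its nonzero groups, and let $A=\operatorname{supp}\beta^*\cap\bigcup\mathcal S$. Every group of $\mathcal S$ that meets $A$ lies in $\mathcal H$. By (3.1),
$$n(\mathcal H)\le\sum_{j\in A}u_j^2\le\sum_{g\in\mathcal H}\sum_{j\in g}a_{gj}\le t\,n(\mathcal H),$$
so $\mathcal H$ is empty.

For the second claim, let $\xi^g$ witness that $\mathcal Z(\alpha u)$ is self-sufficient for $\alpha u$. By Cauchy–Schwarz, $\alpha^2u_j^2\le k\sum_g(\xi_j^g)^2$ on the features of this family. Take $a_{gj}=k(\xi_j^g)^2/\alpha^2$. ∎

### 3.3 Screening Algorithm

Give each group $g$ a private copy $\sqrt{p_{gj}}\,x_j$ of each of its features. A nonoverlapping test on these copies bounds $\sum_jp_{gj}c_j^2$. We allow any bound $Q_g:\mathbb R_+^{g}\to\mathbb R_+$ that is coordinatewise nondecreasing, satisfies $Q_g(tp)=tQ_g(p)$ for $t>0$, and obeys

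$$\sum_{j\in g}p_jc_j^2\ \le\ Q_g(p)\ \le\ \sum_{j\in g}p_ju_j^2. \tag{3.2}$$

The default choice is the right-hand side. With a DPP ball, one can take the minimum of the default and
$$\big(\|P^{1/2}X_g^T\theta_0\|_2+\rho\|X_gP^{1/2}\|_2\big)^2,\qquad P=\operatorname{diag}(p),$$
which is the squared GDPP statistic of the copies.

> **Algorithm 1: Screening by majority vote**
>
> **Input:** $\mathcal G$, tests $Q_g$, a step $0<\eta\le1/2$, and an integer $T\ge\eta^{-2}\log k\,\log(3M/\eta)$.
>
> 1. Set $s_g\leftarrow0$ for all $g$.
> 2. Repeat $T$ times, for all groups simultaneously:
>    - set $p_{gj}\leftarrow e^{\eta s_g}\big/\sum_{h\ni j}e^{\eta s_h}$ for $j\in g$;
>    - if $Q_g(p_g)\le e^{-4\eta}n_g$, then $g$ *passes* and $s_g\leftarrow s_g+1$;
>    - otherwise $g$ *fails* and $s_g\leftarrow s_g-1$.
> 3. Discard the groups with $s_g>0$.

The score update is a version of the proportional allocation method of Agrawal et al. (2018), who analyzed the total amount allocated. Screening needs a guarantee for each individual group. A single pass does not provide one, but a majority of passes does.

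**Theorem 2.** *Every group discarded by Algorithm 1 is zero in every solution of (1.1). Every group with $L_g(u)\le e^{-8\eta}$ is discarded. In particular, the algorithm has loss $e^{4\eta}\sqrt k$.*

*Proof.* See Appendix B.

With the default tests, a sweep costs $O(M)$ arithmetic operations and does not touch $X$. For fixed rational $e^\eta$ and rational $u$, the algorithm is in NC. The number of sweeps does not depend on $X$, $y$ or $\lambda$.

#### 3.3.1 Sparse Overlapping Group Lasso

Suppose that $\mathcal G$ also contains each singleton once. If $\beta^*_j\neq0$, the singleton contributes exactly $\operatorname{sign}\beta_j^*$ to $c_j$. Thus (3.1) holds for the other groups with $(|c_j|-1)_+$ in place of $c_j$. We may therefore run Algorithm 1 on those groups with bounds $(u-1)_+$. We then discard each singleton that lies in a discarded group or has $u_j<1$.

If a family is self-sufficient for $\alpha u$ with $\alpha>1$, its nonsingleton members are self-sufficient for $(\alpha u-1)_+\ge\alpha(u-1)_+$. Each of its singletons either lies in such a member or has $\alpha u_j\le1$. Hence the loss is again $e^{4\eta}\sqrt k$, with the singletons not counted in $k$.

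**Remark.** Theorems 1 and 2 use the data only through (2.1) and the bounds on $c$. They apply to any safe region, and to any differentiable convex data-fitting term $\ell$ with $c=-\nabla\ell(\beta^*)/\lambda$. This includes enhanced DPP and logistic regression, both raised by Lee and Xing (2014).

## 4 Optimality of the Factor $\sqrt k$

We compare load balancing with all independent tests, all parallel algorithms, and all message-passing rules. We then turn to the estimator itself.

### 4.1 Different Window Sizes

Call two groups adjacent if they intersect. The *window* of radius $r$ around $g$ is the union of the groups within distance $r$ of $g$. A rule has *radius $r$* if its decision on $g$ depends on $u$ only through this window. It may use all of $\mathcal G$ and unlimited computation.

OLS is dominated by a rule of radius $0$. Indeed, suppose that the test in Theorem 1 of Lee and Xing (2014) discards $g$, and take $u$ from (2.2). The vector $(\rho\|x_j\|_2)_{j\in g}$ has norm $\rho\|X_g\|_F$. By the triangle inequality, the groups contained in $g$ are then self-sufficient for $\alpha u$ for some $\alpha>1$. This condition depends only on $u_g$ and is safe by Lemma 1.

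Let $\alpha^*(k,r,M)$ be the infimum of the $\alpha$ such that every group structure of overlap at most $k$ and size at most $M$ has a safe rule of radius $r$ and loss $\alpha$.

**Theorem 3.** *Put $m=r+1$. If $M\ge(k+m)^3$, then*
$$1+(k-1)\Big(\frac{M}{(k+m)^3}\Big)^{1/m}\ \le\ \alpha^*(k,r,M)^2\ \le\ 1+(k-1)(8mM)^{1/m}.$$
*Furthermore, $\alpha^*(k,r,M)\ge\sqrt k$ whenever $M\ge k^2(r+2)$.*

*Proof.* See Appendix C.

For fixed $k$, the theorem gives three regimes. Tests of radius $0$, including OLS, can lose a factor of order $\sqrt M$. For fixed $\varepsilon\in(0,1]$ and large $M$, radius $\Theta(\varepsilon^{-1}\log M)$ is necessary and sufficient for loss $(1+\varepsilon)\sqrt k$. Going below $\sqrt k$ requires a radius linear in $M$.

### 4.2 Different Algorithms

A parallel algorithm need not be local, so Theorem 3 does not cover it. We prove the corresponding bound for one standard group structure. The features are the cells of a $q\times\dots\times q$ array with $k$ axes, and the groups are the *slices* obtained by fixing one coordinate. For $k=2$, these are the rows and columns of a matrix.

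**Theorem 4.** *Fix $k\ge2$ and $1\le\alpha<\sqrt k$. Given a nonnegative rational array $u$ and a slice $g$, it is P-hard under logspace reductions to distinguish $g\notin\mathcal Z(u)$ from $g\in\mathcal Z(\alpha u)$. Consequently, unless $\mathrm{NC}=\mathrm P$, no safe rule of loss $\alpha$ is in NC. This holds even if the rule need only be safe for $X=I$, $y=u$, $\lambda=1$.*

*Proof.* See Appendix D.

Theorems 2 and 4 place the threshold for parallel screening exactly at $\sqrt k$. The closest precedent is the threshold at factor $2$ for the high degree subgraph problem (Anderson and Mayr, 1984). From that work we borrow the idea of restoring a weak signal by slow amplification.

**Remark.** The obstruction concerns parallelism only: every fixed loss $\alpha>1$ is attainable in polynomial time. Start with $\mathcal S=\mathcal G$. Let $z$ be the proximal point of $\alpha u$ restricted to $\bigcup\mathcal S$, for the penalty formed by $\mathcal S$ alone. Computing $z$ to inverse-polynomial accuracy either exhibits some $z_j\ne0$ or shows that $\|z\|_2\le(\alpha-1)/2$. In the first case, delete the groups containing $j$ and repeat; Lemma 1(a) shows that $\mathcal S\supseteq\mathcal Z(\alpha u)$ is preserved. In the second case, $\alpha u=z+\sum_{h\in\mathcal S}\zeta^h$ on $\bigcup\mathcal S$. Assigning each $z_j$ to one group shows that $\mathcal S$ is self-sufficient for $\frac{2\alpha}{\alpha+1}u$, so it can be discarded safely.

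### 4.3 Different Instances

The preceding bounds concern the worst case. We next show that the load is the right statistic on individual instances.

A *message-passing rule with $R$ steps* runs on the bipartite graph joining each group to its features. A group starts with $n_g$, and a feature starts with $u_j$. All nodes know $k$ and an upper bound $\bar M$ on the size. In each step, a node replaces its state by an arbitrary function of that state and the multiset of its neighbors' states. Each group decides from its final state. Algorithm 1, with the default tests and $\bar M$ in place of $M$, is such a rule with $R=2T$.

**Theorem 5.** *Consider a message-passing rule with $R$ steps that is safe on all structures of overlap at most $k$ and size at most $\bar M$. Let $(\mathcal G,u)$ have overlap at most $k$ and size at most $\bar M/(2R+2)$. Suppose that $u_j^2\le\delta n_h$ whenever $j\in h\in\mathcal Z(u)$. Then every group $g$ discarded by the rule satisfies $L_g(u)\le1+\delta$.*

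*Proof.* See Appendix E.

Up to the margins $\eta$ and $\delta$, message passing can therefore discard a group exactly when its load is below one. OLS lies outside this model because it detects inclusions, and it can be stronger on nested groups. Running both rules is safe.

### 4.4 Different Regularization Parameters

Let $y=X\beta^0+e$, and let $\lambda_e$ be the dual norm of $\Omega$ evaluated at $X^Te$. The usual estimation bounds take $\lambda\ge2\lambda_e$ (Negahban et al., 2012). Without overlaps, a choice of this order also controls the size of the selected model (Bickel et al., 2009; Lounici et al., 2011). Combining their argument with (3.1) gives the correct multiple for overlapping groups.

**Theorem 6.** *If $\lambda>\sqrt k\,\lambda_e$, then*
$$\sum_{g:\,\beta_g^*\ne0}n_g\ \le\ \frac{\|X\|_2^2\,\|X(\beta^*-\beta^0)\|_2^2}{(\lambda-\sqrt k\,\lambda_e)^2}.$$
*The constant $\sqrt k$ is sharp. For every $J>k$ there is an instance with $X=I$ and one nonzero entry in $\beta^0$ such that, for all $\lambda\in[\lambda_e,\sqrt k\lambda_e)$, every group is nonzero although $\|\beta^*-\beta^0\|_2\le2k$.*

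*Proof.* See Appendix F.

## 5 Conclusion

We have shown that screening overlapping groups in parallel costs a factor of exactly $\sqrt k$, assuming $\mathrm{NC}\ne\mathrm P$. For independent tests, the same barrier holds unconditionally. The factor is approached by a majority vote over nonoverlapping tests on duplicated features, even though duplication does not solve (1.1) itself. Our results are theoretical, and we have not measured running times on data. It would be interesting to find the parallel threshold of particular group families, such as image patches, and to extend Theorem 5 to groups dominated by a few features.

## Appendix A: Proof of Lemma 1

Let $z=\operatorname{prox}_\Omega(u)$. Clipping a vector to $[0,u]$ does not increase the objective, so $0\le z\le u$.

(a) By (2.1), $u=z+\sum_h\zeta^h$. If $j\in\bigcup\mathcal Z(u)$, then $z_j=0$, and $\zeta_j^h=0$ for every nonzero group $h$. Thus $\xi^h=|\zeta^h|$ shows that $\mathcal Z(u)$ is self-sufficient.

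Conversely, let $\mathcal S$ be self-sufficient, let $U=\bigcup\mathcal S$, and obtain $z'$ from $z$ by setting its entries in $U$ to zero. Then
$$\Omega(z)-\Omega(z')\ge\sum_{h\in\mathcal S}\sqrt{n_h}\|z_h\|_2\ge u_U^Tz_U,$$
$$\tfrac12\|z-u\|_2^2-\tfrac12\|z'-u\|_2^2=\tfrac12\|z_U\|_2^2-u_U^Tz_U.$$
Adding these and using the optimality of $z$ gives $z_U=0$.

(b) For $X=I$, $y=u$ and $\lambda=1$, the solution is $z$ and $|c|=u-z\le u$. This proves the first claim.

For the second, take any problem with $|c|\le u$. Put $\mathcal S=\mathcal Z(\alpha u)$, $U=\bigcup\mathcal S$ and $E=\sum_{h\in\mathcal S}\sqrt{n_h}\|\beta_h^*\|_2$. All products $\zeta_j^h\beta_j^*$ are nonnegative, so (2.1) and (2.3) give
$$E\le\sum_{j\in U}c_j\beta_j^*\le\sum_{j\in U}u_j|\beta_j^*|\le E/\alpha.$$
Hence $E=0$.

(c), (d) Apply (2.3) to $\mathcal Z(u)$. If (c) failed, we would have $u_j\le\sum_{h\ni j}\sqrt{n_h}$. If (d) failed, we would have $\xi^g\ge u$ on $F$, and so $\|\xi^g\|_2^2>n_g$. ∎

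## Appendix B: Proof of Theorem 2

Let $s_g$ be the final scores, and let $p_{gj}$ be the shares computed from them. Put $\nu=\eta/\log k<1$ and $\mu=\eta\nu$. Then $k^\nu=e^\eta$, and the choice of $T$ gives

$$\frac{e^\eta M}{1-e^{-\eta}}\le\frac{e^{2\eta}M}{\eta}<\frac{3M}{\eta}\le e^{\mu T}. \tag{B.1}$$

**Two invariants.** This step follows Agrawal et al. (2018). When $g$ passes, each of its shares is multiplied by a number in $[1,e^{2\eta}]$. When it fails, each is multiplied by a number in $[e^{-2\eta},1]$. Considering the last pass and the last failure of $g$, and using that $Q_g$ is monotone and homogeneous, we get

$$s_g>-T\ \Rightarrow\ Q_g(p_g)\le e^{-2\eta}n_g,\qquad s_g<T\ \Rightarrow\ Q_g(p_g)\ge e^{-6\eta}n_g. \tag{B.2}$$

**Two inequalities.** Let $z_1,\dots,z_l$ be positive with maximum $1$, where $l\le k$, and let $\sigma=\sum_i z_i\ge1$. Jensen's inequality gives

$$\sum_i z_i^{1+\nu}\ge l^{-\nu}\sigma^{1+\nu}\ge e^{-\eta}\sigma,\qquad \sum_i z_i^{1-\nu}\le l^{\nu}\sigma^{1-\nu}\le e^{\eta}\sigma. \tag{B.3}$$

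**Safety.** Let $\mathcal H$ be the family of nonzero groups of a solution. Put $\psi_g=e^{\mu(T+s_g)}$ and $E=\sum_{g\in\mathcal H}\psi_gn_g$. Apply the first inequality in (B.3) to numbers $z_g$ proportional to $e^{\eta s_g}$, for $g\ni j$. It yields
$$\max_{g\ni j}\psi_g\le e^\eta\sum_{g\ni j}p_{gj}\psi_g.$$
A feature with $f_j>0$ belongs only to groups in $\mathcal H$. Hence (3.1) gives
$$E=\sum_j\sum_{g\ni j}\psi_gf_{gj}\le e^\eta\sum_{g\in\mathcal H}\psi_g\sum_{j\in g}p_{gj}f_j.$$

If $s_g>-T$, the inner sum is at most $Q_g(p_g)\le e^{-2\eta}n_g$, by (3.1), (3.2) and (B.2). The groups with $s_g=-T$ have $\psi_g=1$, and their inner sums total at most $\sum_jf_j=n(\mathcal H)\le M$. Therefore
$$E\le e^{-\eta}E+e^\eta M.$$
By (B.1), $E<e^{\mu T}$. Every $g\in\mathcal H$ has $\psi_g\le E$, and so $s_g<0$.

**Power.** Let $\mathcal S$ be $e^{-8\eta}$-light, with witnesses $a_{gj}$. Now put $\psi_g=e^{\mu(T-s_g)}$ and $E=\sum_{g\in\mathcal S}\psi_gn_g$. For $j\in\bigcup\mathcal S$, apply the second inequality in (B.3) to numbers $z_g$ proportional to $e^{\eta s_g}$, for the groups $g\in\mathcal S$ containing $j$. Since $p_{gj}\le z_g/\sigma$, we obtain
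$$\sum_{g\in\mathcal S:\,g\ni j}p_{gj}\psi_g\le e^\eta\min_{g\in\mathcal S:\,g\ni j}\psi_g.$$
Together with (3.2), this gives
$$\sum_{g\in\mathcal S}\psi_gQ_g(p_g)\le e^\eta\sum_{j\in\bigcup\mathcal S}u_j^2\min_{g\in\mathcal S:\,g\ni j}\psi_g\le e^\eta\sum_{g\in\mathcal S}\psi_g\sum_{j\in g}a_{gj}\le e^{-7\eta}E.$$

Groups with $s_g=T$ have $\psi_g=1$, so by (B.2) the left-hand side is at least $e^{-6\eta}(E-M)$. Thus $(1-e^{-\eta})E\le M$, and $E<e^{\mu T}$ by (B.1). Every $g\in\mathcal S$ therefore has $s_g>0$.

Finally, Theorem 1 shows that every group in $\mathcal Z(e^{4\eta}\sqrt k\,u)$ has load at most $e^{-8\eta}$. ∎

## Appendix C: Proof of Theorem 3

For $\gamma\ge1$, write $K=1+(k-1)\gamma$.

**Upper bound.** Let $\alpha^2=1+(k-1)(8mM)^{1/m}$. Let $\bar u$ equal $u$ on the window around $g$ and zero elsewhere. The rule discards $g$ if $g\in\mathcal Z(\alpha\bar u)$. It has radius $r$, and it has loss $\alpha$ because $\bar u\le u$.

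Suppose that it discards $g$ although $\beta_g^*\ne0$. Let $\mathcal S=\mathcal Z(\alpha\bar u)$, with witnesses $\xi^h$. Let $\mathcal H$ consist of the nonzero groups of $\mathcal S$ within distance $r$ of $g$, and let $A=\operatorname{supp}\beta^*\cap\bigcup\mathcal H$. Put
$$\gamma=(mM)^{1/m},\qquad \phi_h=\gamma^{-\operatorname{dist}(g,h)},\qquad E=\sum_{h\in\mathcal H}\phi_hn_h\ge1.$$

For $j\in A$, let $\bar\phi_j$ be the largest $\phi_h$ among the groups of $\mathcal S$ containing $j$. These groups are mutually adjacent, so each has $\phi_h\ge\bar\phi_j/\gamma$. The sum of their $1/\phi_h$ is therefore at most $K/\bar\phi_j$. Since $j$ lies in the window, Cauchy–Schwarz gives
$$\alpha^2\bar\phi_ju_j^2\le K\sum_{h\in\mathcal S}\phi_h(\xi_j^h)^2.$$

A group of $\mathcal S$ that meets $A$ is nonzero, so it either lies in $\mathcal H$ or is at distance $m$ from $g$. Summing over $A$ and using (3.1),
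$$\alpha^2E\le\alpha^2\sum_{j\in A}\bar\phi_ju_j^2\le K(E+\gamma^{-m}M)\le K(1+1/m)E.$$
However, $K\le2(k-1)\gamma$ and $1+2/m<8^{1/m}$. Hence
$$K(1+1/m)\le1+(k-1)\gamma(1+2/m)<\alpha^2,$$
a contradiction.

**Lower bound.** Fix $\gamma\ge1$ and $0<\alpha<\sqrt K$. Build layers $0,\dots,m$, each with $k-1$ groups. The groups in layer $i$ have size $n_i$, where $n_0=k$ and $n_i=\lceil\gamma n_{i-1}\rceil$.

Each group in a layer $i<m$ *owns* one feature, with $u_j^2=Kn_i/\alpha^2>n_i$. This feature also belongs to all groups in layer $i+1$. Fill every group to its prescribed size with private features having $u_j=0$. The overlap is $k$, and each group in layer $m$ has a private feature.

Give a fraction $1/K$ of each $\alpha u_j$ to the owner of $j$, and a fraction $\gamma/K$ to each of its other groups. A group in layer $i$ receives a vector of squared norm at most
$$\frac{n_i}{K}+(k-1)\frac{\gamma^2n_{i-1}}{K}\le n_i,$$
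where $n_{-1}=0$. Thus $\mathcal Z(\alpha u)=\mathcal G$, and a rule of loss $\alpha$ discards any group $g$ in layer $0$.

Obtain $u'$ by making one private feature of each group in layer $m$ very large. These features lie outside the window of $g$, so the rule still discards $g$. By Lemma 1(c), no group in layer $m$ is in $\mathcal Z(u')$. By Lemma 1(d), the same follows successively for layers $m-1,\dots,0$. The rule is therefore unsafe, by Lemma 1(b).

By induction, $n_i\le(k+i)\gamma^i$, so the size is at most $(k+m)^3\gamma^m$. Taking $\gamma^m=M/(k+m)^3$ proves the first lower bound. For $\gamma=1$, we have $K=k$ and the size is $k(k-1)(r+2)$, which proves the second. ∎

## Appendix D: Proof of Theorem 4

Evaluating a monotone Boolean circuit is P-complete under logspace reductions (Goldschlager, 1977). We regard the inputs as constant gates. After inserting one-input OR gates, we may assume that each gate feeds at most two gates, each AND gate has two distinct inputs, and each OR gate has one or two distinct inputs.

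Choose a rational $\gamma\in(1,2]$ with $\alpha^2\gamma^3\le k$. Put $B=k^2/(\gamma-1)$, and choose an integer $D\ge1$ with $\gamma^D\ge4kB$. These constants depend only on $k$ and $\alpha$.

**Step 1: a weighted hypergraph.** Nodes have capacities $b_v$, and edges have masses $\omega_e$. Each gate has an *entry* node of capacity $B$, and layers $V_0,\dots,V_D$ of $k-1$ nodes each. Nodes in $V_i$ have capacity $\gamma^i$. One node of $V_D$ is the *exit*. The edges of a gate are:

- (i) $\{\text{entry},v\}$ for $v\in V_0$, with mass $\gamma$.
- (ii) $\{v\}\cup V_{i-1}$ for $v\in V_i$ and $i\ge1$, with mass $\gamma^{i+1}$.
- (iii) The input edges in the following table.

| Gate | Input edges | Mass of each |
|---|---|---|
| false constant | none | |
| true constant | $\{\text{entry}\}$ | $\gamma B$ |
| OR | $\{\text{entry},\text{exit}(a)\}$ for each input $a$ | $\gamma B$ |
| AND of $a,a'$, with $k\ge3$ | $\{\text{entry},\text{exit}(a),\text{exit}(a')\}$ | $\gamma B$ |
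| AND of $a,a'$, with $k=2$ | $\{\text{entry},\text{exit}(a)\}$ and $\{\text{entry},\text{exit}(a')\}$ | $\gamma B/2$ |

The edges are distinct sets of at most $k$ nodes. Call a node true or false according to the value of its gate. We need two properties.

*(P1) The true nodes can be ordered so that, for each of them $v$, the edges consisting of $v$ and earlier true nodes have total mass greater than $b_v$.*

Order the true gates topologically. Within each gate, list the entry and then $V_0,\dots,V_D$. The mass in question is at least $\gamma b_v$.

*(P2) Each edge $e$ containing a false node can be divided among its false nodes, in fractions $\pi_{ev}\ge0$ summing to one, so that $\sum_e\pi_{ev}^2\omega_e\le\gamma^2b_v/k$ for every false $v$.*

In a false gate, give the edges (i) wholly to the entry, and divide the edges (ii) equally among their $k$ nodes. Give each input edge containing a false exit wholly to one such exit. An edge remains only when $k=2$ and an AND gate has exactly one true input. Give that edge to the entry. We check the three kinds of node.

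- An entry receives at most $(k-1)\gamma$, plus $\gamma B/2$ if $k=2$. This is at most $\gamma^2B/k$, because $B\ge k^2$ and $B\ge2/(\gamma-1)$.
- A node in $V_i$ with $i<D$ receives at most $(\gamma^{i+1}+(k-1)\gamma^{i+2})/k^2\le\gamma^{i+2}/k$.
- A node in $V_D$ receives at most $\gamma^{D+1}/k^2+2\gamma B\le\gamma^{D+1}/k$, by the choice of $D$.

This proves (P2). Multiply all masses and capacities by one constant so that the capacities are integers. Both properties are preserved.

**Step 2: embedding in an array.** Let $q$ be the least perfect square exceeding $\sum_vb_v$, and index each axis by $0,\dots,q-1$. Every slice has weight $w=q^{(k-1)/2}$, which is an integer. Assign to the nodes disjoint sets $I_v$ of nonzero indices, with $|I_v|=b_v$. The *slices of $v$* are the $kb_v$ slices whose fixed coordinate lies in $I_v$.

For an edge $e$, let $C_e$ be the set of cells that have exactly one coordinate in $I_v$ for each $v\in e$, and all other coordinates zero. These sets are disjoint. On $C_e$, give $u$ a constant rational value whose square lies between
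$$w^2k\omega_e/|C_e|\qquad\text{and}\qquad\gamma w^2k\omega_e/|C_e|.$$
Apart from the factor $w$, only a fixed finite list of values is needed. Put $u=kw+1$ at the origin and $u=0$ elsewhere. The construction takes logarithmic space.

By symmetry, each slice of a node $v\in e$ contains a fraction $1/(kb_v)$ of $C_e$. The sum of $u^2$ over those cells therefore lies between $w^2\omega_e/b_v$ and $\gamma w^2\omega_e/b_v$.

**Step 3: correctness.** By Lemma 1(c), no slice through the origin is in $\mathcal Z(u)$. Consider a cell of $C_e$ in a slice of $v$. Each of its other slices either passes through the origin or belongs to another node of $e$. Induction along the order in (P1), using Lemma 1(d), shows that no slice of a true node is in $\mathcal Z(u)$.

Now consider the slices of the false nodes. For each cell $j\in C_e$ and each false $v\in e$, assign $\pi_{ev}\alpha u_j$ to the slice of $v$ through $j$. This covers every nonzero entry of $\alpha u$ in these slices. By (P2), each slice receives a vector of squared norm at most $\alpha^2\gamma^3w^2/k\le w^2$. The family is self-sufficient for $\alpha u$, and hence is contained in $\mathcal Z(\alpha u)$.

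Let $g$ be a slice of a node of the output gate. If the circuit is true, then $g\notin\mathcal Z(u)$, and a safe rule keeps $g$. If it is false, then $g\in\mathcal Z(\alpha u)$, and a rule of loss $\alpha$ discards $g$. ∎

## Appendix E: Proof of Theorem 5

Suppose that the rule discards a group $g$ with $L_g(u)>1+\delta$.

**Step 1: balancing.** Distribute each $u_j^2$ among the groups containing $j$, in amounts $a_{hj}\ge0$. Choose the distribution that minimizes $\sum_hn_h\ell_h^2$, where $\ell_h=\sum_ja_{hj}/n_h$. By optimality, each feature places mass only on those of its groups with the smallest $\ell_h$.

The family $\{h:\ell_h\le1+\delta\}$ is therefore $(1+\delta)$-light, and $g$ belongs to its complement $\mathcal H$. Let $F$ be the set of features that place positive mass on $\mathcal H$. All groups containing a feature of $F$ lie in $\mathcal H$.

**Step 2: rounding.** We use the forest argument of Lenstra, Shmoys and Tardos (1990). Shift mass alternately around cycles in the support of $a$ on $\mathcal H\times F$ until this support is a forest. The total of each group and each feature is unchanged. Root each tree at a group, and let each feature be *owned* by its parent.

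A group owns all its neighbors in the forest except its own parent, if it has one. Hence every $h\in\mathcal H\cap\mathcal Z(u)$ satisfies

$$\sum_{j\in F\text{ owned by }h}u_j^2\ \ge\ \ell_hn_h-\delta n_h\ >\ n_h. \tag{E.1}$$

For each feature outside $F$, choose any group containing it as its owner.

**Step 3: unrolling.** Form a new instance with groups $(h,t)$ and features $(j,t)$, where $t$ is taken modulo $2R+2$. The feature $(j,t)$ has bound $u_j$. It belongs to $(h,t)$ if $h$ owns $j$, and to $(h,t-1)$ for every other $h\ni j$. The new instance has overlap at most $k$ and size at most $\bar M$.

Each copy of a node is adjacent to exactly one copy of each original neighbor. As in the covering argument of Angluin (1980), induction on the steps shows that every copy has the same state as its original. The rule therefore discards $(g,R+1)$.

Obtain bounds $u'$ by raising those of all features $(j,0)$ until Lemma 1(c) applies to them. An edge changes $t$ by at most one, so these features are at distance more than $R$ from $(g,R+1)$. This group is still discarded.

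**Step 4: the cascade.** We claim that $(h,t)\notin\mathcal Z(u')$ for all $h\in\mathcal H$ and $0\le t\le R+1$.

First let $h\notin\mathcal Z(u)$. Before the bounds are raised, the new proximal point is invariant under shifts of $t$, by uniqueness. On invariant vectors the objective is $2R+2$ times the original one, so the new proximal point consists of copies of the old one. Thus every $(h,t)$ is nonzero, and it remains so after the bounds are raised, by Lemma 1(a).

For $h\in\mathcal H\cap\mathcal Z(u)$, use induction on $t$. By (E.1), $h$ owns a feature, so $(h,0)$ contains a raised feature. For $t\ge1$, consider the features $(j,t)$ with $j\in F$ owned by $h$. All their other groups have the form $(h',t-1)$ with $h'\in\mathcal H$. Now (E.1) and Lemma 1(d) give the claim.

In particular, $(g,R+1)\notin\mathcal Z(u')$. By Lemma 1(b), this contradicts safety. ∎

## Appendix F: Proof of Theorem 6

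Let $A=\operatorname{supp}\beta^*$, and let $\mathcal H$ be the family of nonzero groups. By duality, $X^Te=\sum_g\xi^g$ with $\|\xi^g\|_2\le\lambda_e\sqrt{n_g}$. Only groups in $\mathcal H$ meet $A$, so Cauchy–Schwarz gives $\|X_A^Te\|_2^2\le k\lambda_e^2\,n(\mathcal H)$. Since $\lambda c=X^Te-X^TX(\beta^*-\beta^0)$, condition (3.1) yields
$$\lambda\sqrt{n(\mathcal H)}\le\lambda\|c_A\|_2\le\sqrt k\,\lambda_e\sqrt{n(\mathcal H)}+\|X\|_2\|X(\beta^*-\beta^0)\|_2.$$
Rearranging proves the bound.

For sharpness, let the groups be all arcs of length $k$ on a cycle of $J$ features. Let $X=I$, let $e$ be the all-ones vector, and let $\beta^0$ have a single nonzero entry equal to $k$. Splitting each entry of $e$ equally among its groups gives $\lambda_e\le1/k$. Since $e^Te/\Omega(e)=1/k$, equality holds.

Let $1/k\le\lambda<1/\sqrt k$ and $u=y/\lambda$. At the signal coordinate, $u_j>k\sqrt k$, so the $k$ arcs through it are nonzero by Lemma 1(c). Every coordinate has $u_j^2>k$. Moving one position along the cycle introduces at most one new arc, and Lemma 1(d) shows that this arc is nonzero. Hence all groups are nonzero.

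Finally, $\operatorname{prox}_{\lambda\Omega}(e)=0$ because $\lambda\ge\lambda_e$. Nonexpansiveness gives $\|\beta^*\|_2\le\|\beta^0\|_2=k$, and so $\|\beta^*-\beta^0\|_2\le2k$. ∎
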